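# Quasi-Monte Carlo errors at very small discrepancy: a sharp threshold for the central limit with odd modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoogland and Kleiss found that random points conditioned on a small discrepancy $s$ give, in their model of uniform strengths, a Gaussian integration error no larger than in Monte Carlo. We determine how far $s$ can be lowered when the discrepancy covers the first $M$ odd frequencies in one dimension. Let the number of points $N$ be even, with $M^{3/2}\log M\ll N\ll M^2$, and let the discrepancy be $s=e^{-\alpha N/M}$ up to a polynomially small relative tolerance. For $0<\alpha<1$ the Gaussian law holds. For $\alpha>1$ the points gather on two arcs of total length $1/\alpha$, and the error for a fixed smooth integrand need not even tend to zero. The restriction to $N$ of order at most $M^2$ is necessary for this failure.

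## 1 Introduction

To attach confidence levels to a Quasi-Monte Carlo estimate, one needs a probability distribution on point sets. Hoogland and Kleiss [1] proposed independent uniform points conditioned on the value $s$ of a quadratic discrepancy. In their model of uniform strengths, the discrepancy covers $2M$ freely chosen Fourier modes. Taking first $N$ and then $M$ large, they obtained a Gaussian error with variance $(sV_1+V_2)/N$. Here $V_1$ and $V_2$ are the covered and uncovered parts of the integrand's variance.

According to this formula, lowering $s$ never does harm: a poor choice of modes merely returns the Monte Carlo error. Also, any gain in the convergence rate must come from letting $s$ decrease with $N$. The limit taken in [1] does not cover that situation, so it matters how far the formula extends.

Later work on these discrepancies [2,3] treats the limit of large $N$ and corrections to it. For the lowest frequencies and $s\to0$, the ensemble reappears in physics as the "stealthy" ground states, studied by approximate theory and simulation [4,5]. Local limit theorems for point sets with many constraints are known in finite settings, when $N$ exceeds a large power of the number of constraints [6]. We know of no earlier result that locates a threshold in $s$ for the error distribution.

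We find such a threshold for the frequencies $1,3,\dots,2M-1$ in one dimension, with the discrepancy prescribed up to a polynomially small relative tolerance. For even $N$ and $M^{3/2}\log M\ll N\ll M^2$, it lies at
$$M\log(1/s)=N .$$
On one side, provided $Ms\to0$, the error is Gaussian and of order $N^{-1/2}$. On the other side it can be of order one.

The heuristic reason is that antipodal points cancel in every odd mode, so an empty pair of antipodal arcs contributes no discrepancy. Confining the points to a fraction $p$ of the circle costs a factor $p^N$, but leaves only a fraction $p$ of the constraints, which cost $s^{pM}$. The product is largest at some $p<1$ exactly when $M\log(1/s)>N$. This is an instance of what is called order by disorder in magnetism [7].

Section 2 fixes the notation. Section 3 gives the estimate from which the Gaussian law is derived in section 4. Section 5 finds the error distribution beyond the threshold. Section 6 treats $s\to0$ at fixed $N$ and $M$.

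## 2 Notation and definitions

We regard $K=[0,1)$ as a circle and write $e(x)=e^{2\pi ix}$. The measure of a set is $|\cdot|$, while $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(K)$. For a real integrand $f$ the error is
$$\eta=\frac1N\sum_{k=1}^Nf(x_k)-J_1,\qquad J_1=\int_Kf .$$
The symbols $\mathbb P$ and $\mathbb E$ refer to independent uniform points, unless stated otherwise.

Put $m=2M$. Let $W$ be the $m$-dimensional real span of $\cos2\pi nx$ and $\sin2\pi nx$ for $n=1,3,\dots,m-1$. Define $\Phi(x)\in W$ by $\langle\Phi(x),\phi\rangle=\phi(x)$ for all $\phi\in W$, so that $\|\Phi(x)\|^2=m$. The discrepancy of [1, section 4] for these modes is
$$D_N=\frac{\|\rho\|^2}{mN},\qquad \rho=\sum_{k=1}^N\Phi(x_k).$$
Its limiting density is given there as $H_0(s)=M^Ms^{M-1}e^{-Ms}/\Gamma(M)$.

Our *ensemble* is $\mathbb P$ conditioned on
$$(1-\delta)s\le D_N\le s,\qquad N^{-\gamma}\le\delta\le1, \tag{1}$$
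where $\gamma$ is any fixed number. This window replaces the delta function of [1]. We abbreviate
$$\nu=\frac Nm,\qquad L=\log\frac1s,\qquad \alpha_N=\frac{ML}N=\frac L{2\nu},\qquad r=\sqrt{mNs}.$$
In sections 3–5 we assume
$$M\to\infty,\qquad \frac N{M^{3/2}\log M}\to\infty . \tag{2}$$
This implies $\sqrt m\log N=o(\nu)$ and $\log^2N=o(\nu)$. In those sections, estimates are meant for large $M$, and the positive constants $c,C$ do not depend on $N,M,s,\delta$.

We shall use four elementary facts.

(a) Each $\phi\in W$ satisfies $\phi(x+\frac12)=-\phi(x)$. It therefore has a zero, and $\|\phi\|_\infty\le\|\phi'\|$.

(b) For any $t$, consider the *grid* $t_i=t+i/(2m)$, $0\le i<m$. The vectors $\Phi(t_i)/\sqrt m$ are an orthonormal basis of $W$, since $\langle\Phi(x),\Phi(0)\rangle=\sin(2\pi mx)/\sin(2\pi x)$.

(c) By Vandermonde's formula, the Gram determinant of $\Phi(x_1),\dots,\Phi(x_m)$ is $\prod_{i\ne j}|e(2x_i)-e(2x_j)|$.

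(d) For $\phi\in W$, the set $\{|\phi'|>T\}$ splits into at most $4m$ intervals on which $\phi'$ is monotone. By van der Corput's lemma, the integral of $e^{i\phi}$ over this set has modulus at most $12m/T$.

We also use Bernstein's inequality, $\|P'\|_\infty\le2\pi n\|P\|_\infty$ for trigonometric polynomials of degree $n$.

## 3 The suppression of large fields

By (a), the characteristic function of $\rho$ is $Z(\phi)^N$, where
$$Z(\phi)=\int_Ke^{i\phi}=\int_K\cos\phi,\qquad\phi\in W .$$
This is the sine-Gordon representation of a gas with charges of both signs [8]. We show that the fields outside
$$\mathcal C=\{\phi\in W:\|\phi\|_\infty\le1\}$$
are negligible up to an exponentially large cutoff. The argument compares energy with entropy in the manner of Peierls.

Fix $\varepsilon_0>0$ and $a\in\{0,\pi\}$, and let $1\le R\le e^{(1-\varepsilon_0)\nu}$. Put
$$\theta=1-m^{-1/2},\qquad \Lambda=a+2\pi\mathbb Z,\qquad U_a(\phi)=N\int_K\bigl(1-\cos(\phi-a)\bigr).$$
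We shall integrate $e^{-\theta U_a}$ over $\mathcal B=\{\|\phi\|\le R\}\setminus\mathcal C$. To each field we attach two sets and their sizes:
$$B=\{|\phi'|>N^2\},\quad b=m|B|,\qquad F=\{\operatorname{dist}(\phi,\Lambda)>\tfrac12\},\quad k=m|F| .$$
By (d), $|\int_B\cos(\phi-a)|\le12m/N^2$. Since $\cos(\phi-a)>0.87$ outside $F$, we get
$$U_a\ge\nu b-1,\qquad b\le3k+1. \tag{3}$$

**Counting fields.** Modulo $\frac12$, the set $B$ has at most $m$ components, since each contains a zero of $\phi''$. Hence one of the $m$ grids with $t=j/(2m^2)$, $0\le j<m$, has at most $b+1$ nodes in $B$. Record this grid, these nodes, and the integer parts of $\phi'$ at them.

Two fields with the same record have derivatives differing by at most $2N^2$ on the whole grid. By (b) and (a), the fields then differ by at most $2N^2$ everywhere. Since $\|\phi'\|_\infty\le2\pi m^{3/2}\|\phi\|$, we conclude that for $R'\ge1$ and $b_0\ge0$,
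$$\{\|\phi\|\le R',\ b\le b_0\}\ \text{ splits into at most }(N^3R')^{b_0+1}\text{ classes}, \tag{4}$$
each of diameter at most $2N^2$ in the supremum norm.

**Large $b$.** By (3) and (4), the fields with $j\le b<j+1$ contribute at most
$$(N^3R)^{j+2}(4N^2)^m e^{1-\theta\nu j}\le\exp\bigl(-\tfrac12\varepsilon_0\nu j+2\nu+3m\log N\bigr).$$
This is the only place where the bound on $R$ is used. Take $b_1=\lceil C(1+m\log N/\nu)\rceil$ with $C$ large. The fields with $b\ge b_1$ then contribute at most $e^{-\nu}N^{-m}$.

For the others we use the trigonometric Remez inequality [9]: if $P$ has degree at most $m$ and $|P|\le1$ outside a set of measure $\sigma\le\frac14$, then $\|P\|_\infty\le e^{Cm\sigma}$. Since $b_1=o(m)$, all fields with $b<b_1$ satisfy
$$\|\phi\|_\infty\le\|\phi'\|_\infty\le2^\ell,\qquad \ell=\lceil C(b_1+\log N)\rceil . \tag{5}$$
By (2), $\ell\log N=o(\nu)$.

**The cost of an excursion.** Suppose that (5) holds and that $\operatorname{dist}(\phi(x_0),\Lambda)\ge1$. We claim that
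$$\Bigl|F\cap\bigl[x_0-\tfrac2m,x_0+\tfrac2m\bigr]\Bigr|\ge\frac c{m\ell},\qquad\text{and}\qquad k\ge c. \tag{6}$$
Put $Q=16\pi^2m\ell$. If $|\phi'|\le Q$ within distance $1/m$ of $x_0$, then $F$ contains an interval of length $1/Q$ around $x_0$.

Otherwise, choose $x_1$ within that distance with $|\phi'(x_1)|>Q$, and set
$$w(x)=\left(\frac{\sin\pi m(x-x_1)}{m\sin\pi(x-x_1)}\right)^{2\ell},\qquad G=w\phi' .$$
We have $0\le w\le1=w(x_1)$, and $w\le2^{-\ell}$ at distance at least $1/(2m)$ from $x_1$. So $|G|$ attains its maximum, which exceeds $Q$, within that distance.

The degree of $G$ is at most $2m\ell$. By Bernstein's inequality, $|G|\ge\frac12\|G\|_\infty$ on an interval $J$ of length $1/(4\pi m\ell)$ centred at the maximum. On $J$ we also have $|(\log w)'|\le Cm\ell$. Thus $|\phi'|$ exceeds $Q/2$ on $J$ and varies there by a bounded factor. It follows that $\phi(J)$ has length at least $2\pi$, and that a fixed fraction of $J$ lies in $F$.

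This proves the first claim. The second follows from the same argument with $\ell=1$ and $w=1$, distinguishing whether or not $\|\phi'\|_\infty\le Q$.

**Small $b$.** By (a), every $\phi\in\mathcal B$ has a point $x_0$ as above. For $j\ge1$, let $\mathcal B_j$ consist of the fields in $\mathcal B$ with $b<b_1$ and $j-1<k\le j$. By (6), these sets exhaust the remaining fields, and $k\ge cj$ on $\mathcal B_j$.

Fix a grid and write $\phi(t_i)=a+2\pi n_i+z_i$, with $n_i\in\mathbb Z$ and $-\pi\le z_i<\pi$. We count the sequences $(n_i)$ arising from $\mathcal B_j$.

- By (3)–(5), $\mathcal B_j$ splits into at most $e^{Cj\ell}$ classes.
- Within a class, each $n_i$ has at most $N^2$ possible values.
- If $n_{i+1}\ne n_i$, then $\phi$ is at distance $\pi$ from $\Lambda$ somewhere in $[t_i,t_{i+1}]$. By (6), this happens for at most $Cj\ell$ indices.

A sequence is determined by $n_0$, the positions of its changes and the new values. So there are at most $e^{Cj\ell\log N}$ sequences.

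Now put $v(z)=\theta(1-\cos z)-\frac1{20}\mathbf 1\{\operatorname{dist}(z,2\pi\mathbb Z)>\frac12\}$. This function exceeds a positive constant on $\frac12<|z|\le\pi$. Laplace's method therefore gives
$$\int_{-\pi}^\pi e^{-\nu v(z)}\,dz=\sqrt{2\pi/\nu}\,\bigl(1+O(m^{-1/2})\bigr).$$
Moreover, $\theta U_a$ equals $\nu k/20$ plus the average over $t$ of $\nu\sum_iv(z_i)$. Apply Jensen's inequality to this average. For each $t$, use the values $\phi(t_i)$ as coordinates, with Jacobian $m^{-m/2}$ by (b). We obtain
$$\int_{\mathcal B_j}e^{-\theta U_a}\,d\phi\le\exp\bigl(-cj\nu+Cj\ell\log N+C\sqrt m\bigr)\,(2\pi/N)^{m/2}.$$
The first term in the exponent dominates, and summation over $j$ completes the estimate.

**Lemma.** *Assume (2), and let $1\le R\le e^{(1-\varepsilon_0)\nu}$ with $\varepsilon_0>0$ fixed. For $a\in\{0,\pi\}$,*
$$\int_{\|\phi\|\le R,\ \phi\notin\mathcal C}e^{-\theta U_a(\phi)}\,d\phi\le e^{-c\nu}(2\pi/N)^{m/2}.$$

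## 4 The error distribution: the Gaussian regime

Fix $f\in L^2(K)$ and assume $Ms\to0$. Let $\Pi$ be the orthogonal projection onto $W$, and let $h=f-J_1-\Pi f$ be the uncovered part of $f$. As $M\to\infty$, $h$ converges in $L^2$ to $\frac12(f(x)+f(x+\frac12))-J_1$. We call the squared norm of this limit $V_{\rm e}$. It is also the limit of $sV_1+V_2$.

In the ensemble, the covered part contributes at most $\sqrt{ms}\,\|f\|\to0$ to $\sqrt N\eta$. So it is enough to study $h$. Fix $\xi\in\mathbb R$ and put
$$g=\frac{\xi h}{\sqrt N},\qquad Z_g(\phi)=\int_Ke^{i\phi+ig}.$$
Let $\zeta$ be an independent standard Gaussian vector in $W$. For $\epsilon>0$, the measure $\mathbb E[e^{i\sum g(x_k)};\ \rho+\epsilon\zeta\in dy]$ has density
$$p_\xi(y)=(2\pi)^{-m}\int_We^{-i\langle y,\phi\rangle-\epsilon^2\|\phi\|^2/2}\,Z_g(\phi)^N\,d\phi . \tag{7}$$

**The main term.** Put $I=\int_{\mathcal C}Z^Nd\phi$. On $\mathcal C$ we have $Z\ge1-\|\phi\|^2/2$, and hence
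$$Z^N\ge\exp\bigl(-N\|\phi\|^2/2-N\|\phi\|^4/4\bigr).$$
A Gaussian field with density proportional to $e^{-N\|\phi\|^2/2}$ satisfies $\|\phi\|^2\le2/\nu$ with probability tending to one. It also lies in $\mathcal C$ with probability tending to one: each value has variance $1/\nu$, and Bernstein's inequality reduces the supremum to $O(m)$ values. Therefore
$$I\ge\tfrac12e^{-m/\nu}(2\pi/N)^{m/2}=e^{-o(\nu)}(2\pi/N)^{m/2}. \tag{8}$$

Let $\mu$ be the probability measure $Z^Nd\phi/I$ on the convex set $\mathcal C$. It is even and invariant under rotations of $K$. The Hessian of $-N\log Z$ on $\mathcal C$ is at least $N\cos1>N/2$. Two standard consequences of this uniform convexity are [10]:

- $\operatorname{Var}_\mu\Psi\le(2/N)\,\mathbb E_\mu\|\nabla\Psi\|^2$ for smooth $\Psi$;
- $\mathbb E_\mu e^{t\Psi}\le e^{t^2/N}$ for real, centred, 1-Lipschitz $\Psi$.

The first gives $\mathbb E_\mu\langle y,\phi\rangle^2\le2\|y\|^2/N$, and in particular $\mathbb E_\mu\phi(x)^2\le2/\nu$. So $Z\to1$ in probability.

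Now take $\Psi=\int e^{i\phi}h$. Its mean vanishes by rotation invariance. Since $\Pi h=0$, its gradient is $i\Pi((e^{i\phi}-1)h)$. Hence $N\,\mathbb E_\mu|\Psi|^2\le4\|h\|^2/\nu\to0$. Write
$$N(Z_g-Z)=i\xi\sqrt N\,\Psi+N\int e^{i\phi}(e^{ig}-1-ig).$$
Replacing $e^{i\phi}$ by 1 in the last term changes it by at most $\frac12\xi^2\int|\phi|h^2$, which tends to zero in mean. What remains tends to $-\xi^2V_{\rm e}/2$, because the functions $h^2$ are uniformly integrable.

Thus $(Z_g/Z)^N\to e^{-\xi^2V_{\rm e}/2}$ in probability. These ratios are bounded in $L^2(\mu)$, because $\Psi$ is $\|h\|$-Lipschitz and
$$|Z_g/Z|^N\le\exp\bigl(2|\xi|\sqrt N|\Psi|+\xi^2\|h\|^2\bigr).$$
Finally, $r^2/N=ms\to0$. If $\epsilon\to0$, the contribution of $\mathcal C$ to (7) is therefore
$$(2\pi)^{-m}I\,\bigl(e^{-\xi^2V_{\rm e}/2}+o(1)\bigr),\qquad\text{uniformly for }\|y\|\le2r. \tag{9}$$

**Fields below the cutoff.** Given $\phi$, choose $a\in\{0,\pi\}$ with $U_a=N(1-|Z|)$. We have
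$$Z_g-Z=\int(e^{i\phi}-e^{ia})(e^{ig}-1)+e^{ia}\int(e^{ig}-1).$$
By Cauchy–Schwarz and $\int g=0$, this has modulus at most $C(\sqrt{U_a}+1)/N$. Consequently
$$|Z_g|^N\le\exp\bigl(-U_a+C\sqrt{U_a}+C\bigr)\le\exp\bigl(-\theta U_a+C'\sqrt m\bigr).$$
By the Lemma and (8), the integral of $|Z_g|^N$ over $\{\|\phi\|\le R\}\setminus\mathcal C$ is $o(I)$. There are two situations in which we can also remove the fields beyond the cutoff.

**First case: $\limsup\alpha_N<1$.** Take $\epsilon=r\delta/N^2$ and $R=N/\epsilon$. Then $\log R\le\alpha_N\nu+O(\log N)$, so the Lemma applies. The Gaussian factor bounds the integral over $\|\phi\|>R$ by $e^{-N^2/4+O(N)}=o(I)$. Hence (9) holds for $p_\xi(y)$ itself, including for $\xi=0$.

It remains to remove the smoothing. Condition (1) says that $\rho$ lies in a spherical shell $S$, whose volume is at least $\delta$ times that of the ball of radius $r$. Suppose exactly one of $\rho$ and $\rho+\epsilon\zeta$ lies in $S$. Then either $\|\zeta\|>N$, or $\rho+\epsilon\zeta$ is within $r\delta/N$ of $\partial S$.

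The first event has probability at most $2^me^{-N^2/4}$, whereas $\mathbb P(\rho+\epsilon\zeta\in S)\ge e^{-O(N)}$ by (8) and (9). The second concerns a layer of volume $O(m/N)\operatorname{vol}S$, and is relatively negligible by (9). Integrating (9) over $S$ now shows that $e^{i\sum g(x_k)}$ has ensemble average $e^{-\xi^2V_{\rm e}/2}+o(1)$.

**Second case: $N\ge C_0M^2$, with $C_0$ a large absolute constant.** We use Nazarov's inequality [11]: a trigonometric polynomial with $m$ exponential terms satisfies $\|P\|_\infty\le(C/|E|)^{m-1}\sup_E|P|$ for every set $E\subset K$ of positive measure. Apply it to $\phi'$ on $E=\{|\phi'|\le\|\phi\|^{1/2}\}$, and use (d) outside $E$. For $\|\phi\|\ge e^{C'm}$ this gives
$$|Z(\phi)|\le C\|\phi\|^{-1/(2m)}+12m\|\phi\|^{-1/2}\le\|\phi\|^{-1/(4m)}.$$
Hence $\int|Z|^{8m^2}d\phi\le e^{Cm^2}$, with $C$ absolute. The same bound holds for $Z_g$ by Plancherel's theorem, since the measure with transform $Z_g^{4m^2}$ is dominated by the one with transform $Z^{4m^2}$.

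Take $R=e^{\nu/2}$. For $\|\phi\|>R$ we have $|Z_g|\le|Z|+\|g\|\le\frac12$. These fields therefore contribute at most $2^{8m^2-N}e^{Cm^2}=o(I)$. So (7) and (9) hold with $\epsilon=0$, and we may integrate over $S$ directly.

In both cases the characteristic functions converge, which proves our first result.

**Theorem 1.** *Assume (2) and $Ms\to0$. Suppose that either $\limsup M\log(1/s)/N<1$, or $N\ge C_0M^2$, where $C_0$ is an absolute constant. Then for every fixed real $f\in L^2(K)$, the law of $\sqrt N\eta$ in the ensemble (1) converges to the centred Gaussian law of variance $V_{\rm e}=\lim(sV_1+V_2)$.*

## 5 The error distribution: beyond the threshold

We now assume, besides (2), that $N$ is even, $N=o(M^2)$, and $\alpha_N\to\alpha\in(1,\infty)$. Then $\sqrt m\ll L\ll m$. Put
$$p=1/\alpha_N,\qquad\lambda=m/L\to\infty,\qquad\Sigma=L^2\log\lambda .$$
We have $\Sigma=o(N)$. We also have $m\log N=o(\Sigma)$, as one sees by treating $L\le m^{3/4}$ and $L>m^{3/4}$ separately. The quantity $\Sigma$ will measure the cost of a boundary between an occupied and an empty region.

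We use the folded variable $y=2x\bmod1$ and the seminorms
$$\|u\|_\pm^2=\sum_{n\ge1}n^{\pm1}|\hat u(n)|^2 .$$

**A lower bound on the probability of (1).** Let $\tau$ equal 1 on $[0,p]$, fall linearly to zero over a distance $1/\lambda$ on each side, and vanish elsewhere. Then
$$|\hat\tau(n)|\le\frac{|\sin\pi n(p+1/\lambda)|}{\pi n}\,\min\Bigl(1,\frac\lambda{\pi n}\Bigr).$$
Since $p$ stays away from 0 and 1, it follows that $\|\tau\|_+^2\le(\log\lambda)/(2\pi^2)+O(1)$.

Consider the operator on $W$ given by
$$T=\int_Ke^{L\tau(2x)}\,\Phi(x)\otimes\Phi(x)\,dx\ \ge1 .$$
In the exponential basis it is the $m\times m$ Toeplitz matrix with symbol $e^{L\tau}$. The monotone form of the strong Szegő theorem [12] states that, for real $G$, the $m\times m$ Toeplitz determinant of $e^G$ is at most $\exp(m\hat G(0)+\|G\|_+^2)$. Therefore
$$\log\det T\le mLp+\frac{1+o(1)}{2\pi^2}\,\Sigma . \tag{10}$$

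Put $n=N/2-1$. Require that $n$ of the first $2n$ points lie in $[0,\frac p2)$ and the other $n$ in $[\frac12,\frac12+\frac p2)$. This has probability $\binom{2n}n(p/2)^{2n}\ge p^N/N$. Given this event, their contribution to $\rho$ is $Y-Y'$, with $Y$ and $Y'$ independent and identically distributed.

By Cauchy–Schwarz, $\mathbb E\,Y\otimes Y\le(n^2s/p)\,T$. So, with probability at least $\frac12$, $Y$ lies in the ellipsoid $\langle Y,T^{-1}Y\rangle\le N^3s$. By a volume comparison, this ellipsoid splits into at most $N^{O(m)}\sqrt{\det T}$ cells of diameter at most $2\delta\sqrt s$. By Cauchy–Schwarz again, $Y$ and $Y'$ fall in the same cell with probability at least $N^{-O(m)}/\sqrt{\det T}$.

The last two points bring $D_N$ into the window. The norm $\|\Phi(x_{N-1})+\Phi(x_N)\|$ takes all values in $[0,2\sqrt m]$, and is $2\pi m^{3/2}$-Lipschitz in $x_N$. It is therefore within $r\delta/8$ of $r(1-\delta/4)$ with probability at least $\sqrt s\,N^{-O(1)}\ge N^{-O(m)}$.

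Together these events imply (1). With (10) we obtain
$$\log\mathbb P\bigl((1-\delta)s\le D_N\le s\bigr)\ge-N(1+\log\alpha_N)-\frac{1+o(1)}{4\pi^2}\,\Sigma . \tag{11}$$

**An upper bound for each occupied set.** Divide the folded circle into $8m$ equal bins, and let $E(X)$ be the union of the bins containing some $2x_k$. Fix a nonempty union of bins $E$. Call a real function $\psi$ *admissible* if $|\psi|\le\frac12$ and $\int\psi=0$, and fix such a function.

Choose $z_1,\dots,z_m$ cutting the circle into arcs of mass $1/m$ for the density $1+\psi$. By averaging over the starting point, we can arrange that the number $q$ of these points in $E$ satisfies
$$q\ge m\int_E(1+\psi).$$
Their spacings lie between $2/(3m)$ and $2/m$, so they occupy distinct bins.

For a point set with $E(X)=E$, move each $z_j\in E$ to a folded integration point in the same bin, and leave the other $z_j$ in place. Call the resulting points $z_j'$. Then
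$$\sum_{i\ne j}\log|e(z_i')-e(z_j')|=-m^2\|\psi\|_-^2+O(m\log m). \tag{12}$$
Indeed, the main term is $m^2$ times the double integral of $\log|e(y)-e(y')|$ against the density $1+\psi$. For indices at cyclic distance $d\ge1$, the summand differs by $O(1/d)$ from its average over the two corresponding arcs. Each diagonal pair of arcs contributes $O(\log m)$.

By (c), the left side of (12) is the logarithm of a Gram determinant. Deleting the $m-q$ vectors that do not come from integration points loses at most a factor $m^m$. Replacing $\Phi$ by $\Phi'$ loses nothing, because differentiation on $W$ has all singular values above 1. So, as a function of the $q$ selected points, $\rho$ has $q$-dimensional Jacobian at least
$$\mathcal J=\exp\bigl(-\tfrac12m^2\|\psi\|_-^2-Cm\log m\bigr).$$

There are at most $N^m$ choices for the indices of these points. The other $N-q$ points must fold into $E$, which has probability $|E|^{N-q}\le|E|^N(8m)^m$. Fix their positions.

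By the Cauchy–Binet formula, one of at most $2^m$ choices of $q$ real Fourier coordinates of $\rho$ has Jacobian determinant of modulus at least $2^{-m}\mathcal J$. If $D_N\le s$, these coordinates lie in $[-r,r]^q$. Each value has at most $(2m)^q$ nondegenerate preimages, by Bézout's theorem in the variables $\cos2\pi x_k,\sin2\pi x_k$. By the area formula, the allowed positions of the selected points have volume at most
$$4^m(4mr)^q/\mathcal J\le N^{O(m)}s^{q/2}/\mathcal J .$$

Collecting the factors and optimizing over $\psi$, we find, uniformly in $E$,
$$\log\mathbb P\bigl(D_N\le s,\ E(X)=E\bigr)\le N\bigl(\log|E|-\alpha_N|E|\bigr)-\tfrac12L^2\mathcal F(E)+o(\Sigma), \tag{13}$$
where
$$\mathcal F(E)=\max_{\psi\ \rm admissible}\Bigl(\lambda\int_E\psi-\lambda^2\|\psi\|_-^2\Bigr)\ge0 .$$
The maximum exists by weak compactness.

The function $\log t-\alpha_Nt$ has its unique maximum $-1-\log\alpha_N$ at $t=p$. There are at most $2^{8m}=e^{o(\Sigma)}$ sets $E$. Comparing (13) with (11), we see that with ensemble probability tending to one, $E=E(X)$ satisfies
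$$|E|=1/\alpha+o(1),\qquad 4\pi^2\mathcal F(E)\le2.4\log\lambda . \tag{14}$$

**The shape of the occupied set.** We show that (14) forces $E$ to be close to a single arc. Let $\psi$ attain $\mathcal F(E)$, and define $u$ by $\hat u(n)=\lambda\hat\psi(n)/|n|$ for $n\ne0$. Choose $\hat u(0)$ to minimize $\|\mathbf 1_E-u\|_1$.

By first-order optimality, $\psi$ maximizes $\int(\mathbf 1_E-u)\chi$ over admissible $\chi$. By duality, this maximum is $\frac12\|\mathbf 1_E-u\|_1$. Also $\lambda\int u\psi=2\lambda^2\|\psi\|_-^2=2\|u\|_+^2$. Hence
$$\mathcal F(E)=\frac\lambda2\|\mathbf 1_E-u\|_1+\|u\|_+^2,\qquad 4\pi^2\|u\|_+^2=\int_0^\infty\|u(\cdot+t)-u\|^2\,\frac{dt}{t^2}.$$
Functionals of this type were studied by Alberti, Bouchitté and Seppecher [13], who showed that they count jumps in the limit. We give a direct proof of what we need.

Truncate $u$ to $[0,1]$, which increases neither term. Then (14) gives
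$$\|\mathbf 1_E-u\|^2\le\frac{\log\lambda}\lambda,\qquad\int_0^\infty\|u(\cdot+t)-u\|^2\,\frac{dt}{t^2}\le2.4\log\lambda .$$
So some $t\in[\lambda^{-0.95},\lambda^{-0.05}]$ has $\|u(\cdot+t)-u\|^2\le\frac83t$. For this $t$,
$$\|\mathbf 1_E(\cdot+t)-\mathbf 1_E\|_1=\|\mathbf 1_E(\cdot+t)-\mathbf 1_E\|^2\le3t .$$

Let $\mathcal A$ denote averaging over shifts in $[0,t]$. The last inequality says that $\mathcal A\mathbf 1_E$ has total variation at most 3. Furthermore, $\|\mathcal Au-u\|^2\le2.4\,t\log\lambda\to0$, and so $\|\mathcal A\mathbf 1_E-\mathbf 1_E\|\to0$.

By Helly's theorem, every sequence of sets satisfying (14) has a subsequence whose indicators converge in $L^1$. The limit is an indicator function with integral $1/\alpha$ and total variation at most 3. It is therefore the indicator of one arc.

**The distribution within the occupied set.** Fix a continuous $f$ and a number $\varepsilon>0$. Suppose that the sample mean of $f$ differs by more than $\varepsilon$ from its mean on $\{x:2x\in E\}$. Since $q\le m=o(N)$, the $N-q$ unselected points in the proof of (13) then deviate by more than $\varepsilon/2$. In that proof they are integrated independently and uniformly over this set. Hoeffding's inequality thus adds a term $-cN$ to (13), which makes the event negligible against (11).

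Unfolding one arc gives two antipodal arcs. Every limit law of the empirical measure is therefore supported on the rotations of the uniform distribution on two such arcs. Since the ensemble is rotation invariant, the rotation is uniform. We have arrived at our main result.

**Theorem 2.** *Assume (2), with $N$ even and $N=o(M^2)$. Let $M\log(1/s)/N\to\alpha\in(1,\infty)$. Then the event (1) has probability $\exp(-N(1+\log\alpha+o(1)))$. In the ensemble (1), for every continuous $f$,*
$$\eta\ \longrightarrow\ \alpha\int_{-1/(4\alpha)}^{1/(4\alpha)}\bigl(f(t+x)+f(t+\tfrac12+x)\bigr)\,dx-J_1$$
*in distribution, where $t$ is uniform on $K$.*

The density $H_0$ would give the exponentially smaller probability $e^{-N(\alpha+o(1))}$.

As an example, take the lowest uncovered mode $f(x)=\sqrt2\cos4\pi x$ and $s=e^{-\alpha N/M}$. The formula of [1] gives variance $1/N$ for every $s$. In the range of $N$ and $M$ of Theorem 2, we have instead
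$$\sqrt N\eta\to\mathcal N(0,1)\quad(0<\alpha<1),\qquad\eta\to\sqrt2\,\frac\alpha\pi\sin\frac\pi\alpha\,\cos4\pi t\quad(\alpha>1).$$
The second limit is an arcsine law, whose width *grows* as the discrepancy is lowered.

## 6 Vanishing discrepancy at fixed $N$

Finally, fix $M$ and an even $N\ge6$, and let $s\to0$. Constants may now depend on $M$ and $N$. Let $\omega$ be the piecewise linear function with $\omega(q)=1+q(q+1)/2$ at the integers $q\ge0$. Its inverse is
$$\kappa(n)=\min_{q=1,2,\dots}\Bigl(\frac{n-1}q+\frac{q-1}2\Bigr).$$
The ratio $\kappa(n)/n$ equals $\frac12$ on $[2,4]$ and decreases strictly afterwards.

**Lower bounds.** By (a), $\rho$ is distributed as $Y-Y'$, where $Y$ and $Y'$ are independent sums over $N/2$ points. Their range is covered by $Cr^{-m}$ cells of diameter $r$. The same-cell argument of section 5 gives $\mathbb P(D_N\le s)\ge cr^m$.

Next put $w=r^{1/q}$. Place the first half of the points in $[t,t+w)$ and the second half in the antipodal interval. By Taylor's formula, $Y$ is then within $Cr$ of
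$$\Bigl\{\tfrac N2\Phi(t)+\sum_{i=1}^{q-1}c_i\Phi^{(i)}(t):\ |c_i|\le Cw^i\Bigr\}.$$
So $Cw^{-q(q-1)/2}$ cells suffice. There are at least $c/w$ disjoint choices of the interval, each with probability $w^N$. The best $q$ gives
$$\mathbb P(D_N\le s)\ge c\,r^{\kappa(N)}. \tag{15}$$

**Upper bounds.** We adapt the method of Arkhipov, Karatsuba and Chubarikov [14], who found that $\omega(m)$ is the convergence exponent of the singular integral in Tarry's problem.

By compactness, it suffices to work near a point set with $\rho=0$. Suppose it has $d$ distinct positions modulo $\frac12$, with multiplicities $n_1,\dots,n_d$. If $d\ge m$, then $\rho$ is a submersion there by (c), and a neighbourhood contributes $O(r^m)$.

If $d<m$, the corresponding vectors $\Phi$ are independent. So each position is shared equally between two antipodes, and $n_j\ge2$. Take small closed intervals $I_j$ around the positions, disjoint modulo $\frac12$. Esseen's concentration inequality bounds the contribution of this neighbourhood by
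$$Cr^m\int_{\|\phi\|\le1/r}\ \prod_{j=1}^d\Bigl|\int_{I_j}e^{i\phi}\Bigr|^{n_j}d\phi . \tag{16}$$
Define
$$H_j=\min_{x\in I_j}\ \max_{1\le i\le m}|\phi^{(i)}(x)|^{1/i}.$$
The interval $I_j$ splits into boundedly many pieces, on each of which $\phi'$ is monotone and $|\phi^{(i)}|\ge H_j^i$ for a single $i$. Van der Corput's lemma gives $|\int_{I_j}e^{i\phi}|\le C/\max(1,H_j)$.

Suppose $H_j\le Q_j$, with $Q_j\ge1$. Since $\phi'$ solves a fixed constant-coefficient differential equation of order $m$, we have $|\phi^{(i)}|\le(CQ_j)^i$ for all $i\ge1$ at the minimizing point. By Taylor's formula, $|\phi^{(i)}(\xi_j)|\le CQ_j^i$ for $1\le i\le m$ at some point $\xi_j$ of a fixed $1/Q_j$-net of $I_j$.

Take integers $q_j\ge0$ with $\sum q_j\le m$. By Hermite interpolation in the variable $e(2x)$, the functionals $\phi^{(i)}(\xi_j)$, $1\le i\le q_j$, are independent, uniformly in the $\xi_j$. Summing over the nets gives
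$$\operatorname{vol}\{\|\phi\|\le1/r,\ H_j\le Q_j\text{ for all }j\}\le Cr^{-m}\prod_jr^{q_j}Q_j^{\omega(q_j)} .$$
This remains true for real $q_j\ge0$ with sum at most $m$. Indeed, such a vector is an average of integer vectors, obtained by rounding its coordinates up or down, that also have sum at most $m$. We take the corresponding geometric mean of the bounds.

Now sum over dyadic $Q_j$ in (16). The sum converges if $\omega(q_j)<n_j$ for all $j$. So the neighbourhood contributes $O(r^\beta)$ for every
$$\beta<\min\Bigl(m,\ \sum_j\kappa(n_j)\Bigr).$$
For $d\ge2$, the monotonicity of $\kappa(n)/n$ gives $\sum_j\kappa(n_j)>\kappa(N)$. If $\kappa(N)<m$, all point sets with $d\ge2$ therefore have neighbourhoods that are negligible against (15). The condition $\kappa(N)<m$ means $N\le2M^2+M$, and we have proved the following.

**Theorem 3.** *Fix $M$ and an even $N\ge6$. As $s\to0$,*
$$\mathbb P(D_N\le s)=s^{\min(M,\ \kappa(N)/2)+o(1)}.$$
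*The exponent $M$ predicted by $H_0$ is thus correct if and only if $N>2M^2+M$. If $N\le2M^2+M$, the points conditioned on $D_N\le s$ collapse onto two antipodes. For continuous $f$, the error then converges in distribution to $\frac12(f(t)+f(t+\frac12))-J_1$, with $t$ uniform.*

Taking $N=2M^2$ and $s$ small enough shows that the constant $C_0$ in Theorem 1 must exceed 2.

## 7 Conclusions and outlook

For the odd modes in one dimension, and in the range (2), the Gaussian law of [1] extends to exponentially small discrepancies. Both conditions in Theorem 1 are sharp: the constant 1 in $M\log(1/s)/N<1$ cannot be raised, and the order $M^2$ cannot be lowered. Beyond these limits, conditioning on a smaller discrepancy can turn an error of order $N^{-1/2}$ into one of order 1. No extension of [1] that allows a free choice of modes can therefore be uniform in $s$ unless $N$ is at least of order $M^2$.

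We have not treated $\alpha=1$, values of $N$ below the range (2), or odd $N$ in Theorems 2 and 3. For the frequencies $1,2,\dots,M$ the two-arc state is excluded, because a small discrepancy then forces equidistribution. It would be interesting to know which other sets of modes admit such a transition.
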